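\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ovR}{\overline{R}}
\newcommand{\ovx}{\overline{x}}
\newcommand{\ovy}{\overline{y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A short proof of the Voice--Raina local stability criterion
for the max-min fair Rate Control Protocol (RCP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voice and Raina showed that the small buffer fluid model of max-min fair
RCP is locally asymptotically stable, for any topology and any propagation
delays, if each route has exactly one bottleneck and each link satisfies a
bound on the product of gain and delay. This note gives a short proof of
their theorem under the same hypotheses. We square and integrate the
equation of each link. The resulting inequality gives stability and
convergence together, with no auxiliary single link theorem and no spectral
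theory, and it also implies that the convergence is exponential. A separate
integral estimate recovers their theorem that, without delays, the flow
rates converge from every positive initial state.
\end{abstract}

\noindent {\bf keywords} rcp, max-min fairness, propagation delays,
stability, energy estimate.

\section{Introduction}

Under the Rate Control Protocol (RCP) \cite{rcp}, every link advertises a
rate, and every user sends at the smallest rate advertised along its route.
A link revises its rate in response to its load and its queue. Since it sees
the effect of a revision only a round trip later, a link that reacts too
strongly can destabilise the network.

Stability at a single bottleneck, with an explicit model of the queue, was
studied in \cite{bala}. Voice and Raina \cite{vr} considered small buffers,
where the queue is replaced by a function of the load, and treated networks
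of any topology. Their main result \cite[Theorem 2.3]{vr} gives one
condition per link for local stability with heterogeneous delays, assuming
that no route has two bottlenecks. Later work deals with a proportionally
fair variant \cite{krv}, and with global stability at a single link
\cite{var}. We are not aware of another published proof of the network
theorem.

The proof in \cite{vr} has two layers. The first is a theorem on a single
link with a vanishing disturbance, proved by following the sign of the
derivative near extreme values, once for stability and again for
convergence. The second is a recursion that passes tolerances from each link
to the links with smaller equilibrium rates.

Our contribution is to replace both layers by one linear inequality. Let $v$
be the deviation of a link's rate from equilibrium, and let $a>0$ be the
rate at which small deviations would decay in the absence of delay. In the
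norm of $L^2(0,T)$,
$$
\|\dot v+av\|^2+av(0)^2=\|\dot v\|^2+a^2\|v\|^2+av(T)^2 .
$$
The condition of \cite{vr} ensures that the delays and the non-linearity
contribute to $\|\dot v+av\|$ only a fraction of $\|\dot v\|$, which the
right hand side absorbs. Its last term then gives stability, and its first
two terms give convergence.

Several ingredients are borrowed. Ordering the links by equilibrium rate,
and comparing a delayed rate with the current one, are both steps in
\cite{vr}. Related reductions of max-min networks to single links appear in
\cite{maxnet,zkl}. Bounding the $L^2$ norm of $v(t)-v(t-\tau)$ by
$\tau\|\dot v\|$ is a standard device in the input-output analysis of delay
systems \cite{fs,kl}, and input-output methods are applied to non-linear
congestion control in \cite{peet}. What we add is the observation that these
devices, combined through the identity above, settle the non-linear network
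problem directly. Apart from local existence and uniqueness of solutions, we
use no result from the theory of delay equations.

The note is arranged as follows. Section 2 sets out the model and proves the
two stability theorems; the main proof is in Section 2.3 and needs only
Section 2.1. Section 3 deduces exponential convergence under the hypotheses
of the main theorem, and Section 4 closes with some questions that remain.

\section{RCP over networks of general topology}

After describing the model, we treat first the system without delays and
then the system with delays. Both arguments bound an integral of the error,
working upwards through the equilibrium rates.

\subsection{The fluid model}

There is a finite set $J$ of \emph{links} and a finite set $S$ of
\emph{routes}. We write $l\in r$ if route $r$ uses link $l$. Every route
uses some link, and every link carries some route. For $l\in r$, the delay
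from the source of $r$ to $l$ is $\tau_{rl}\ge0$, the delay from $l$ back to
the source is $\tau_{lr}\ge0$, and their sum is the round trip time
$\tau_r$. The advertised rates $R_l$, flow rates $x_r$ and loads $y_l$ obey
\begin{gather}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad
y_l(t)=\sum_{r:l\in r}x_r(t-\tau_{rl}),\label{eq:flows}\\
\dot R_l(t)=-R_l(t)f_l(y_l(t)),\qquad
f_l(y)=\frac{\alpha_l}{d_lC_l}(y-C_l)+\frac{\beta_lp_l(y)}{d_l^2C_l}.
\label{eq:links}
\end{gather}
Here $\alpha_l,\beta_l,d_l$ and the capacity $C_l$ are positive constants,
and the mean queue length $p_l$ is a non-decreasing, continuously
differentiable function on $[0,\infty)$. As in \cite{vr}, $f_l$ is taken to
vanish at a load $\ovy_l>0$. We can therefore write
\begin{equation}
f_l(y)=g_l(y)(y-\ovy_l),\label{eq:g}
\end{equation}
where $g_l$ is continuous, $g_l(\ovy_l)=f_l'(\ovy_l)$, and
$g_l\ge\kappa:=\min_j\alpha_j/(d_jC_j)>0$.

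Fix $h>0$ with $h\ge2\max_r\tau_r$. Initial data are positive continuous
functions on $[-h,0]$. The equations are locally Lipschitz, and
$\dot R_l/R_l\le-f_l(0)$. On a bounded time interval this bounds the rates,
hence the loads, and hence $|\dot R_l/R_l|$. So there is a unique solution
for all $t\ge0$, and it is positive and continuously differentiable there.
In particular the projection at $R_l=0$, included in \cite{vr}, never acts.

\medskip
\noindent{\bf The equilibrium.} Raise all flow rates together from zero,
freezing the routes through a link $l$ when its load reaches $\ovy_l$. This
familiar procedure \cite{bg} produces the max-min fair allocation $\ovx>0$
for the capacities $\ovy_l$. It satisfies
$\sum_{r:l\in r}\ovx_r\le\ovy_l$, and we call $l$ \emph{saturated} if
equality holds. Put
$$
\ovR_l=\max_{r:l\in r}\ovx_r .
$$
A \emph{bottleneck} of $r$ is a saturated link $l\in r$ with
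$\ovR_l=\ovx_r$. Every route has at least one, namely a link that froze it.

\subsection{Global stability when delays are absent}

The convergence statement below is \cite[Theorem 2.1]{vr}. Routes may have
several bottlenecks, and links need not be saturated. We write $z^+$ and
$z^-$ for the positive and negative parts of $z$.

\begin{theorem}\label{th:global}
Let $\tau_r=0$ for all $r\in S$. For every positive initial state and every
route $r$, the error $x_r-\ovx_r$ is integrable on $[0,\infty)$ and tends to
zero.
\end{theorem}

\begin{proof}
We prove integrability by induction on $c=\ovx_r$, so we may assume that
$u=\sum_{s:\ovx_s<c}|x_s-\ovx_s|$ is integrable. The letter $K$ denotes
constants independent of time.

Consider a link with $\ovR_l\ge c$. While $R_l<c$, each of its routes with
$\ovx_s\ge c$ has $x_s-\ovx_s\le R_l-c<0$, and there is at least one such
route. Hence $y_l-\ovy_l\le u-(c-R_l)$. At these times $y_l\le|S|c$, so
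$g_l(y_l)\le K$. Thus, almost everywhere,
$$
\frac{d}{dt}\Bigl(\log\frac{c}{R_l}\Bigr)^{+}
=f_l(y_l)\,\mathbf 1_{\{R_l<c\}}\le Ku-\kappa(c-R_l)^+ .
$$
On integrating, we find that $\log R_l$ is bounded below and $(c-R_l)^+$ is
integrable. It follows that $(x_s-c)^-=\max_{l\in s}(c-R_l)^+$ is integrable
whenever $\ovx_s=c$.

Now let $l$ be a bottleneck of $r$. Its routes have $\ovx_s\le c$, so
$w=\sum_{s:l\in s}(x_s-\ovx_s)^-$ is integrable. Saturation gives
$y_l-\ovy_l\ge(x_r-c)^+-w$. Since $g_l\ge\kappa$, and $g_l$ is bounded on
$[0,\ovy_l]$,
$$
-\frac{d}{dt}\log R_l=f_l(y_l)\ge\kappa(x_r-c)^+-Kw .
$$
As $\log R_l$ is bounded below, $(x_r-c)^+$ is integrable. This completes
the induction.

Finally, with $K=\max_j|f_j(0)|$, every $e^{-Kt}R_j(t)$ is non-increasing,
and hence so is $e^{-Kt}x_r(t)$. For $t\ge\theta>0$ this gives
$$
\frac{e^{-K\theta}}{\theta}\int_t^{t+\theta}x_r\ \le\ x_r(t)\ \le\
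\frac{e^{K\theta}}{\theta}\int_{t-\theta}^{t}x_r .
$$
The two bounds tend to $e^{-K\theta}c$ and $e^{K\theta}c$ as $t\to\infty$,
and $\theta$ is arbitrary.
\end{proof}

\subsection{Local stability when delays are present}

We come to the main result, \cite[Theorem 2.3]{vr}. Following \cite{vr}, we
state it with the unsaturated links removed, and we justify their removal
after the proof.

\begin{theorem}\label{th:local}
Suppose that every link is saturated, that every route has exactly one
bottleneck, and that, for every $l\in J$,
\begin{equation}
\rho_l:=\Bigl(\frac{\alpha_l}{d_lC_l}
+\frac{\beta_lp_l'(\ovy_l)}{d_l^2C_l}\Bigr)\ovR_l
\sum_{r:\,l\in r,\ \ovx_r=\ovR_l}\tau_r<1 .\label{eq:cond}
\end{equation}
Then $\ovR$ is a locally asymptotically stable equilibrium of
\eqref{eq:flows}--\eqref{eq:links}. More precisely, there are
$\delta_0,M>0$ such that, if $\max_l|R_l-\ovR_l|\le\delta<\delta_0$ on
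$[-h,0]$, then $\max_l|R_l-\ovR_l|\le M\delta$ on $[0,\infty)$ and
$R(t)\to\ovR$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $b(r)$ be the bottleneck of $r$. The set $S_l=\{r:b(r)=l\}$ is non-empty
by the definition of $\ovR_l$. Put
$$
v_l=R_l-\ovR_l,\qquad k_l=\ovR_lf_l'(\ovy_l),\qquad a_l=k_l|S_l|>0,\qquad
\sigma_{rl}=\tau_{b(r)r}+\tau_{rl}\le h ,
$$
so that $\rho_l=k_l\sum_{r\in S_l}\tau_r$. Fix $\eta>0$ with $\rho_l+\eta<1$
for all $l$. There is an $\epsilon>0$ such that, whenever
$\max_j|v_j|\le\epsilon$ on $[t-h,t]$, every link satisfies
\begin{equation}
y_l(t)-\ovy_l=\sum_{r:l\in r}v_{b(r)}(t-\sigma_{rl}),\qquad
\bigl|\dot v_l(t)+k_l(y_l(t)-\ovy_l)\bigr|\le\eta|\dot v_l(t)| .
\label{eq:near}
\end{equation}
The equality holds because $\ovR_j>\ovR_{b(r)}$ for the other links $j$ of
$r$, so the minimum in \eqref{eq:flows} stays at $b(r)$. The inequality
holds because, by \eqref{eq:g},
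$k_l(y_l-\ovy_l)=-\frac{k_l}{R_lg_l(y_l)}\dot v_l$, and the fraction is
continuous and equals $1$ at equilibrium.

Let $\delta<\epsilon$, and take any finite $T>0$ such that
$\max_j|v_j|\le\epsilon$ on $[0,T]$. Write $\|\cdot\|$ for the norm of
$L^2(0,T)$, and define $E_l\ge0$ by
\begin{equation}
E_l^2=\|\dot v_l+a_lv_l\|^2+a_lv_l(0)^2
=\|\dot v_l\|^2+a_l^2\|v_l\|^2+a_lv_l(T)^2 .\label{eq:energy}
\end{equation}
For $0\le\sigma\le h$ we have
\begin{equation}
\|v_l(\cdot-\sigma)\|\le\|v_l\|+\delta\sqrt h,\qquad
\|v_l-v_l(\cdot-\sigma)\|\le\sigma\|\dot v_l\|+2\delta\sqrt h .
\label{eq:shift}
\end{equation}
The first bound is immediate. For the second, $v_l(t)-v_l(t-\sigma)$ is the
sum of $\int_0^\sigma(\dot v_l\mathbf 1_{[0,T]})(t-s)\,ds$, whose norm is at
most $\sigma\|\dot v_l\|$ by Minkowski's inequality, and a term
$v_l(0)-v_l(t-\sigma)$ that is present only for $t<\sigma$.

Since $\sigma_{rl}=\tau_r$ for $r\in S_l$, the equality in \eqref{eq:near}
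gives, on $[0,T]$,
\begin{align*}
\dot v_l+a_lv_l={}&\bigl[\dot v_l+k_l(y_l-\ovy_l)\bigr]
+k_l\sum_{r\in S_l}\bigl[v_l-v_l(\cdot-\tau_r)\bigr]\\
&-k_l\sum_{r\notin S_l:\,l\in r}v_{b(r)}(\cdot-\sigma_{rl}),
\end{align*}
and $\ovR_{b(r)}<\ovR_l$ throughout the last sum. Take norms and apply
\eqref{eq:near} and \eqref{eq:shift}. By \eqref{eq:energy} we have
$\|\dot v_l\|\le E_l$ and $\|v_j\|\le E_j/a_j$, so
\begin{equation}
E_l\le\|\dot v_l+a_lv_l\|+\delta\sqrt{a_l}
\le(\eta+\rho_l)E_l+K\Bigl(\delta+\sum_{j:\ovR_j<\ovR_l}E_j\Bigr),
\label{eq:key}
\end{equation}
where $K$ is independent of $T$, $\delta$ and the solution. As
$\eta+\rho_l<1$, induction on $\ovR_l$ bounds every $E_l$ by a constant
multiple of $\delta$. Hence there is an $M\ge1$, also independent of $T$,
$\delta$ and the solution, such that
\begin{equation}
|v_l(T)|,\ \|v_l\|,\ \|\dot v_l\|\ \le\ M\delta\qquad(l\in J).
\label{eq:bound}
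\end{equation}

Set $\delta_0=\epsilon/M$. If $\delta<\delta_0$, then \eqref{eq:bound} rules
out a first time $T$ at which $\max_l|v_l(T)|=\epsilon$. So
\eqref{eq:bound} holds for every $T$, which proves stability. It also shows
that $v_l^2$ and its derivative $2v_l\dot v_l$ are integrable on
$[0,\infty)$. Thus $v_l^2$ has a limit, and the limit is zero.
\end{proof}

Suppose now that the network also has unsaturated links $l$, each with
initial data above $\ovR_l+\gamma$ for some $\gamma>0$. Solve the system
without them. If $\delta$ is small enough, the theorem keeps every $x_r$
below $\ovx_r+\gamma$, and keeps the load on each unsaturated link below
$\ovy_l$. The rates of these links then increase, and never attain a minimum
in \eqref{eq:flows}. By uniqueness, the full network has the same flow rates
as the reduced one.

Note that the proof allows different links to have the same equilibrium
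rate. Note also that it neither uses nor reproves the single link result
\cite[Theorem 2.2]{vr}. That result handles arbitrary vanishing
disturbances, which is more than the network requires: the disturbances that
arise are square integrable, and they enter \eqref{eq:key} through the
triangle inequality.

Another route to Theorem \ref{th:local} is to linearise, factor the
triangular characteristic determinant, and locate the zeros of
$\lambda+k_l\sum_{r\in S_l}e^{-\lambda\tau_r}$. Locating the zeros is easy.
But one must then pass from the zeros to decay of the infinite-dimensional
linear system, and from there to the non-linear system, and these steps rest
on the spectral and perturbation theory of functional differential equations
\cite{hale}. Inequality \eqref{eq:key} takes the place of all three steps.

\section{Rate of convergence}

The estimate \eqref{eq:bound} can be restarted at any time. The classical
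``hole-filling'' argument, usually credited to Widman, turns this into a
rate of convergence.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:local} there are $M',\mu>0$ such
that, if $\max_l|R_l-\ovR_l|\le\delta<\delta_0$ on $[-h,0]$, then
$\max_l|R_l(t)-\ovR_l|\le M'\delta e^{-\mu t}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
In the notation of the previous proof, put
$$
m(t)=\max_l\max_{[t-h,t]}|v_l|,\qquad
W(t)=\sum_l\int_t^\infty(v_l^2+\dot v_l^2).
$$
Since $m(t)<\epsilon$ for all $t\ge0$, we may apply \eqref{eq:bound} with
initial time $t$, and obtain $W(t)\le2|J|M^2m(t)^2$. On an interval, the
maximum of $v_l^2$ is at most its mean plus the integral of
$2|v_l\dot v_l|$. So, for $t\ge h$,
$$
m(t)^2\le(1+1/h)\bigl(W(t-h)-W(t)\bigr).
$$
With $L=2|J|M^2(1+1/h)$, the two inequalities give
$W(t)\le\frac{L}{L+1}W(t-h)$. Thus the non-increasing function $W$ decays
exponentially from $W(0)\le2|J|M^2\delta^2$. The claim follows, because
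$m(t)^2\le(1+1/h)W(t-h)$ for $t\ge h$, and $m(t)\le M\delta$ for $t\le h$.
\end{proof}

\section{Conclusion}

For networks with one bottleneck per route that satisfy \eqref{eq:cond}, we
have derived local stability of max-min fair RCP, with an exponential rate
of convergence, from the single inequality \eqref{eq:key}. For networks
without delays, integrating the equation for $\log R_l$ gave convergence of
the flow rates from every positive initial state. We end with two directions
for further work.

\emph{Several bottlenecks on a route.} It is asked in \cite{vr} whether the
assumption of a unique bottleneck can be dropped when delays are present. We
do not settle this. The minimum in \eqref{eq:flows} can then move between
links arbitrarily close to equilibrium, and the equality in \eqref{eq:near}
is lost.

\emph{The size of the constant.} We have kept the constant $1$ of \cite{vr}.
For the linearised equation of one link, the comparison of distributed and
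discrete delays in \cite{bc} shows that $\rho_l<\pi/2$ is enough. It would
be interesting to reach this constant by an equally direct estimate for the
non-linear network.

\begin{thebibliography}{99}

\bibitem{bala} H. Balakrishnan, N. Dukkipati, N. McKeown and C. J. Tomlin.
Stability analysis of explicit congestion control protocols.
\emph{IEEE Communications Letters} 11 (2007), 823--825.

\bibitem{bc} S. Bernard and F. Crauste. Optimal linear stability condition
for scalar differential equations with distributed delay. arXiv:1405.7333.

\bibitem{bg} D. Bertsekas and R. Gallager. \emph{Data Networks}, second
edition. Prentice Hall, 1992.

\bibitem{rcp} N. Dukkipati, M. Kobayashi, R. Zhang-Shen and N. McKeown.
Processor sharing flows in the Internet. \emph{Proc. IWQoS}, 2005.

\bibitem{fs} E. Fridman and U. Shaked. Input-output approach to stability
and $L_2$-gain analysis of systems with time-varying delays.
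\emph{Systems \& Control Letters} 55 (2006), 1041--1053.

\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to
Functional Differential Equations}. Springer, 1993.

\bibitem{kl} C.-Y. Kao and B. Lincoln. Simple stability criteria for systems
with time-varying delays. \emph{Automatica} 40 (2004), 1429--1434.

\bibitem{krv} F. Kelly, G. Raina and T. Voice. Stability and fairness of
explicit congestion control with small buffers. \emph{Computer Communication
Review} 38(3) (2008), 51--62.

\bibitem{peet} M. M. Peet. \emph{Stability and Control of Functional
Differential Equations}. arXiv:math/0607144.

\bibitem{var} T. Voice, Abuthahir and G. Raina. Global stability of the Rate
Control Protocol (RCP) and some implications for protocol design.
arXiv:1810.01411.

\bibitem{vr} T. Voice and G. Raina. Stability analysis of a max-min fair
Rate Control Protocol (RCP) in a small buffer regime. \emph{IEEE
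Transactions on Automatic Control} 54 (2009), 1908--1913. Theorem numbers
and descriptions of proofs refer to arXiv:0710.5830.

\bibitem{maxnet} B. Wydrowski, L. L. H. Andrew and M. Zukerman. MaxNet: a
congestion control architecture for scalable networks. \emph{IEEE
Communications Letters} 7 (2003), 511--513.

\bibitem{zkl} Y. Zhang, S.-R. Kang and D. Loguinov. Delay-independent
stability and performance of distributed congestion control. \emph{IEEE/ACM
Transactions on Networking} 15 (2007).

\end{thebibliography}

\end{document}
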